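# How Many Nodes Can Be Added to a Network? Near-Optimal Synthetic Network Extension under Latent Space Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Network generators are often asked to produce a graph larger than the one they were trained on, but it has been unclear when the result can pass for real data. In this paper, we determine, up to logarithmic factors, how many nodes can be added to one observed network while keeping its law close in total variation to that of a genuine larger network. For logistic latent space models with $n$ nodes, degrees of order $D$, and an unknown incoherent embedding distribution in dimension $d\ge2$, the answer is
$$\min\{\sqrt n,\;nD^{-d/4}\}.$$
We introduce Network Extension via Statistic Transfer (NEST), which attains this size using convex optimization and rejection sampling, and adapts to the support of the embeddings. Two lower bounds show that no generator does substantially better. One comes from a sharp phase transition in community detection and holds even for two-block models. The other comes from the number of distinguishable node types. It shows that when $d\ge5$, no generator can add even one node to a dense network uniformly over the model class.

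## 1 Introduction

A social or biological network is usually observed once, and recruiting more nodes is expensive. It is therefore attractive to enlarge the observation with synthetic nodes. This raises a basic question: how far can a network be extended before someone who knows the true model can detect the extension?

Latent space models (Hoff et al., 2002; Ma et al., 2020) suggest a natural way to create nodes. Levin and Levina (2019) resample estimated embeddings to bootstrap network statistics. Jiang et al. (2026) propose SyNGLER, which fits embeddings to one network and then resamples them or draws novel ones from a diffusion model. Their theory treats synthetic networks of the original size, through a Kullback–Leibler divergence divided by $n^2$ and through fixed motifs. Neither criterion controls arbitrary tests. Other generators copy existing nodes (Regol et al., 2022) or produce graphs of new sizes (Rozada et al., 2026; Tugay et al., 2026).

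The closest theory concerns independent observations. Le Cam (1974) and Mammen (1986) studied the information in additional observations. Axelrod et al. (2020, 2024) formulated *sample amplification* and showed that about $n/\sqrt K$ draws can be added to a sample from a distribution on $K$ points; see also Feldman et al. (2026). Their main device, which we borrow, is to shuffle synthetic observations among real ones. These results do not apply directly to networks. Node types are hidden, and each new node must be connected to $n$ old nodes whose embeddings are uncertain. To our knowledge, amplification rates for latent space networks and block models have not been determined before.

In this work, we show that the threshold is $\min\{\sqrt n,nD^{-d/4}\}$, up to logarithmic factors. The second term is what one would guess from $K\approx D^{d/2}$ distinguishable node types. The first is a separate obstruction. It persists in two-block models, although a sample from a fixed finite alphabet can be enlarged by a constant fraction. For dense networks with $r=d-1$ latent coordinates and one degree parameter, the result is as follows.

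| Latent dimension $r$ | 1 | 2 | 3 | $\ge4$ |
|---|---|---|---|---|
| Nodes that can be added | $n^{1/2+o(1)}$ | $n^{1/4+o(1)}$ | at most polylogarithmic | none |

Section 2 formulates the problem and describes NEST. Section 3 states the results, and Section 4 discusses what remains open. All proofs are in the Appendix.

## 2 Network Extension via Statistic Transfer

### 2.1 Latent Space Models and the Extension Problem

Fix $r\ge1$ and $R>0$, and put $d=r+1$. Nodes have independent embeddings $\phi_i=(z_i,\alpha_i)\in\mathbb R^r\times\mathbb R$ with law $P$. Given the embeddings, the edges $A_{ij}=A_{ji}$, $i<j$, are independent Bernoulli variables with means
$$W(\phi_i,\phi_j)=\sigma\big(\rho+\pi(\phi_i,\phi_j)\big),\qquad \pi(\phi,\phi')=z^\top Jz'+\alpha+\alpha'. \tag{1}$$
Here $\sigma(x)=e^x/(1+e^x)$, $\rho\le0$, and $J$ is symmetric with $\|J\|\le1$. The model of Jiang et al. (2026) has $J=I$. Our generator does not need to know $J$, and our lower bounds hold with $J=I$.

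Write $w=e^\rho$ and $D=nw$. Let $\mathbb P_P^m$ be the law of the network on $m$ nodes, with $J$ suppressed from the notation. The intercept $\rho$ may depend on $n$, but it stays fixed when nodes are added.

**Assumption 2.1 (embedding distribution).** Every $\phi=(z,\alpha)\in\operatorname{supp}P$ satisfies $\|\phi\|\le R$ and
$$\{u^\top(z-\mathbb E_Pz)\}^2\le\mu\,u^\top\operatorname{Cov}_P(z)\,u\qquad\text{for all }u\in\mathbb R^r.$$

This is a population version of the incoherence condition of Candès and Recht (2009). It holds with $\mu=4R^2/c$ if $\operatorname{Cov}_P(z)\succeq cI$. It also holds if $P$ is discrete with all masses at least $1/\mu$. It permits arbitrarily weak signals and requires no density. We do not center the embeddings, so knowing $\rho$ fixes the edge density only up to a constant factor.

**Assumption 2.2 (sparsity).** $D\ge(\log n)^{d+1}$.

A *generator* is a Markov kernel $\mathcal G$ from graphs on $n$ nodes to graphs on $n+k$ nodes. It may depend on $(\rho,r,R,\mu)$. Define
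$$\mathcal R(n,k)=\inf_{\mathcal G}\sup_{P,J}\mathrm{TV}\big(\mathcal G\mathbb P_P^n,\mathbb P_P^{n+k}\big),\qquad k^*=\max\{k\ge0:\mathcal R(n,k)\le1/3\},$$
where $P$ ranges over Assumption 2.1. The examiner thus knows the model and has unlimited computing power, but does not see the training network. The generator may alter the observed edges. Deleting nodes shows that $\mathcal R(n,k)$ is nondecreasing in $k$.

### 2.2 Constructing a New Node

Drawing fresh edges from an estimated embedding adds sampling noise on top of estimation noise. To avoid this, NEST copies an approximately sufficient statistic from a real node and redraws everything else. The idea is related to approximate co-sufficient sampling (Barber and Janson, 2022).

Set
$$t=\lfloor n/\log n\rfloor,\quad s=n+1-2t,\quad h=(\log n)^{-1/2},\quad \kappa=\sqrt{2(1+\mu)},\quad B=R^2+2R.$$
Let $S$ be the first $s$ nodes, $U$ the next $t$, and $T_0$ the last $t-1$. The *row* of a node $j\notin S$ is $a_j=(A_{jl})_{l\in S}$. Below, $C_1$ and then $C_2$ are sufficiently large constants, and ties are broken by a fixed rule.

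**Fitting the reference block.** Following Davenport et al. (2014) and Ma et al. (2020), we use a convex relaxation. Let $\widehat\Pi$ minimize
$$\sum_{l\ne l'\in S}\big\{\log(1+e^{\rho+M_{ll'}})-A_{ll'}M_{ll'}\big\}+C_1\sqrt D\,\|M\|_* \tag{2}$$
over symmetric $s\times s$ matrices $M$ with entries in $[-B,B]$.

Put $H=I-\mathbf1\mathbf1^\top/s$ and $\eta=C_2\sqrt{n/w}$. Let $v_1,\dots,v_{r'}$ be orthonormal eigenvectors of $H\widehat\Pi H$ for all eigenvalues with $|\hat\lambda_j|>2\sqrt r\,\eta$. Obtain $v_j'$ by clipping the entries of $v_j$ to $[-2\kappa/\sqrt s,2\kappa/\sqrt s]$. Define
$$b=\widehat\Pi\mathbf1/s,\qquad X=w^{-1/2}\big[\mathbf1/\sqrt s,\;v_1',\dots,v_{r'}'\big]. \tag{3}$$

**Transferring a statistic.** Let $q_\theta$ be the product Bernoulli law on $\{0,1\}^S$ with logits $\rho\mathbf1+b+X\theta$. Its sufficient statistic is $\tau(a)=X^\top a$. Partition $\mathbb R^{r'+1}$ into half-open cubes of side $h$, called *cells*. Let $Q(a)$ be the cell containing $\tau(a)$, and identify a cell $Q$ with the event $\{a:Q(a)=Q\}$.

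Choose $\theta_Q$ so that $\mathbb E_{q_{\theta_Q}}\tau$ is the center of $Q$. If there is no unique solution, take $\theta_Q=0$. Put
$$\nu_Q=q_{\theta_Q}(\,\cdot\mid Q),\qquad \hat\pi(a)=b+X\theta_{Q(a)}.$$

**Predicting the remaining edges.** Let $\Omega=\{\omega\in\mathbb R^S:\mathbf1^\top\omega=1,\ \|\omega\|\le\kappa/\sqrt s\}$. For a row $a'$, let $(\hat\omega,\hat y)$ minimize $\|\hat\pi(a')-\widehat\Pi\omega-y\mathbf1\|$ over $\Omega\times\mathbb R$. Define
$$\widehat W(a,a')=\sigma\big(\rho+\hat\omega^\top\hat\pi(a)+\hat y\big). \tag{4}$$

> **Algorithm 1: Network Extension via Statistic Transfer (one node)**
>
> **Input:** a network $A$ on $n$ nodes.
> 1. Compute $\widehat\Pi$, $b$ and $X$ from (2) and (3).
> 2. Choose a parent $j_0$ uniformly from $U$.
> 3. Draw $a\sim\nu_{Q(a_{j_0})}$ and connect the new node to $S$ according to $a$.
> 4. Connect it to each $j\in U\cup T_0$ independently with probability $\widehat W(a,a_j)$.
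> 5. Insert it at a uniformly chosen one of the last $t$ positions, keeping the other nodes in order.
>
> **Output:** a network on $n+1$ nodes.

To add $k$ nodes, repeat the algorithm $k$ times. The observed network remains an induced subgraph of the output.

**Remark 1.** Each repetition uses $O(n)$ convex programs, which we treat as solved exactly, one eigendecomposition, and one rejection sampler. For a genuine input, Lemmas A.2 and A.3 show that, with probability $1-O(n^{-2})$, the sampler needs $O((\log n)^{d/2})$ trials on average.

## 3 Theoretical Analysis

Throughout, Assumption 2.2 holds and $n$ is sufficiently large. Constants $c,C>0$ depend only on $(r,R,\mu)$ and may change between occurrences. For the lower bounds we assume $\mu\ge\mu_0$, where $\mu_0$ is a constant depending only on $r$. Our main result is the following.

**Theorem 3.1.** *Let $\bar k=\min\{\sqrt n,\,nD^{-d/4}\}$. Then*
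$$\Big\lfloor\frac{c\,\bar k}{(\log n)^{d+1}}\Big\rfloor\;\le\;k^*\;\le\;C(\log n)^{(d+2)/4}\,\bar k.$$
*In particular, let $D\asymp n^\beta$ with $0<\beta\le1$. If $\beta d<4$, then $k^*=n^{\min\{1/2,\,1-\beta d/4\}+o(1)}$. If $\beta d>4$, then $\mathcal R(n,1)\to1$.*

For example, the simulations of Jiang et al. (2026) use $\beta=0.6$ and $r=2,3,4$. The corresponding exponents are $1/2$, $2/5$ and $1/4$.

Theorem 3.1 follows from three results. The first bounds the error of NEST for each embedding distribution separately. Let $N_P\le CD^{d/2}$ be the least number of balls of radius $D^{-1/2}$ that cover $\operatorname{supp}P$.

**Theorem 3.2.** *Let $\mathcal G_k$ consist of $k\le n$ repetitions of Algorithm 1. For every $J$ and every $P$ satisfying Assumption 2.1,*
$$\mathrm{TV}\big(\mathcal G_k\mathbb P_P^n,\mathbb P_P^{n+k}\big)\le C(\log n)^{d+1}\,\frac{k\sqrt{n+N_P}}{n}.$$

The algorithm does not use $N_P$, so it adapts to the intrinsic dimension of the embeddings. The term $n$ under the square root reflects uncertainty about the $n$ existing embeddings. These are latent variables rather than parameters, so one might hope to remove this term. The next theorem shows that this is impossible.

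**Theorem 3.3.** *Let $J=I$ and let $P_0$ be the point mass at the origin. There is a two-point distribution $P_1$, depending on $n$ and $\rho$ and satisfying Assumption 2.1, such that*
$$\mathrm{TV}(\mathbb P_{P_0}^n,\mathbb P_{P_1}^n)=\frac15,\qquad \mathrm{TV}(\mathbb P_{P_0}^{n+k},\mathbb P_{P_1}^{n+k})\ge1-\frac{Cn}{k^2}\quad(1\le k\le n).$$
*Consequently, $\mathcal R(n,k)\ge2/5-Cn/k^2$ for $1\le k\le n$.*

The example is an unbalanced two-block model. Such models are known to have an information-theoretic threshold below the Kesten–Stigum bound (Caltagirone et al., 2018; Lelarge and Miolane, 2019; see also Banks et al., 2016). We need the width of the transition, and we obtain it without locating the threshold. Across this transition, $C\sqrt n$ real nodes reveal a community that could not be reliably detected before. Synthetic nodes cannot have that effect.

The second obstruction adapts the distinct-elements test of Axelrod et al. (2020) to hidden node types.

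**Theorem 3.4.** *If $D^{d/2}\ge Cn(\log n)^{(d+2)/2}$, then for $1\le k\le n$,*
$$\mathcal R(n,k)\ge1-\frac{Cn^2(\log n)^{(d+2)/2}}{k^2D^{d/2}}-o(1).$$
*This remains true if $J=I$ and $P$ is restricted to satisfy $\operatorname{Cov}_P(z)\succeq cI$.*

Both lower bounds apply to every generator, including both versions of SyNGLER. By convexity of total variation, they also apply when the error is measured conditionally on the training network and then averaged.

Our results also settle the problem for block models, up to logarithmic factors.

**Corollary 3.1.** *Fix $q\ge2$ and suppose $D\ge(\log n)^{q+2}$. Consider all stochastic block models with at most $q$ blocks, block probabilities at least $10^{-5}$, and edge logits within $1$ of $\rho$. For this class, with constants depending on $q$,*
$$c\sqrt n/(\log n)^{q+2}\le k^*\le C\sqrt n.$$
*Moreover, adding $k\le n$ nodes increases the total variation distance between any two such models by at most $Ck(\log n)^{q+2}/\sqrt n$.*

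Thus the detection transition in Theorem 3.3 has width $\sqrt n$ up to logarithmic factors, and no transition in this class is sharper.

## 4 Conclusion

We have determined the polynomial order of the number of synthetic nodes that one network can support, and given a generator that attains it. Several questions remain. Our bounds differ by logarithmic factors, so they do not decide whether one node can be added when $\beta d=4$. We do not know the threshold without incoherence. The example in Theorem 3.3 has a vanishing latent covariance, so for well-conditioned embeddings with $D\ll n^{2/d}$ it may be possible to go beyond $\sqrt n$. We have not evaluated NEST empirically.

## Impact Statement

NEST keeps the observed network inside its output and offers no privacy protection. Its synthetic nodes carry no new information about the population and should not be counted as additional observations.

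# Appendix

Appendix A.1 deduces Theorem 3.1 and Corollary 3.1 from the other theorems, which are proved in Appendices A.2–A.4. Appendix A.5 contains the lemmas used for Theorem 3.2.

We repeatedly use that $\sigma(\rho+x)\asymp w$ and $\sigma'(\rho+x)\asymp w$ for bounded $x$. We also use the Efron–Stein inequality in the following form. If $F$ is a function of independent variables and $F_i$ does not depend on the $i$th variable, then $\operatorname{Var}F\le\sum_i\mathbb E(F-F_i)^2$.

## A Proofs in Section 3

### A.1 Proof of Theorem 3.1 and Corollary 3.1

Since $\sqrt{n+N_P}/n\le C/\bar k$, Theorem 3.2 gives the lower bound on $k^*$.

If the hypothesis of Theorem 3.4 holds, then $\bar k=nD^{-d/4}$, and that theorem gives the upper bound. Otherwise $\sqrt n\le C(\log n)^{(d+2)/4}\bar k$, and Theorem 3.3 gives it. Monotonicity covers $k>n$. When $\beta d>4$, apply Theorem 3.4 with $k=1$.

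For the corollary, let $\rho\mathbf1\mathbf1^\top+\Gamma$ be the matrix of block logits. Give block $j$ the embedding $(\sqrt q\,e_j,0)$, and take $r=q$ and $J=\Gamma/q$. Assumption 2.1 holds with $\mu=10^5$, and $N_P\le q$. Theorem 3.2 gives the lower bound on $k^*$. The two models constructed in Appendix A.3 belong to the class, which gives the upper bound. The last assertion follows by applying $\mathcal G_k$ to both models and using the triangle inequality. ∎

### A.2 Proof of Theorem 3.2

It suffices to treat $k=1$. Indeed, Assumption 2.2 persists at every size $m\in[n,2n]$, and the covering number changes by at most a constant factor. Markov kernels contract total variation, so the errors of successive steps add.

**Notation.** Consider a genuine network on $S\cup U\cup T$, where $T$ consists of the last $t$ of the $n+1$ positions. Let $\Pi=(\pi(\phi_l,\phi_{l'}))_{l,l'\in S}$, including the diagonal, and let $\pi_\phi=(\pi(\phi,\phi_l))_{l\in S}$.

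Let $p_\phi$ be the product Bernoulli law with logits $\rho\mathbf1+\pi_\phi$. Put $p=\int p_\phi\,P(d\phi)$ and $\bar\tau_\phi=\mathbb E_{p_\phi}\tau$. A cell is *near* $\phi$ if its center is within $C_3\sqrt{\log n}$ of $\bar\tau_\phi$, where $C_3$ is a large constant.

Let $\mathcal F_0$ be generated by the embeddings in $S$ and the edges within $S$. Let $\mathcal F_1$ also include $(\phi_j,a_j)_{j\in U}$, and let $\mathcal F_2$ further include $(\phi_i,a_i)_{i\in T}$. Given $\mathcal F_0$, these pairs are independent with law $P(d\phi)p_\phi(a)$.

Let $\mathcal E_0\in\mathcal F_0$ be the event in Lemma A.2. Let $\mathcal E_1$ be the event that $\mathcal E_0$ holds and $Q(a_j)$ is near $\phi_j$ for all $j\in U$. Define $\mathcal E_2$ in the same way with $U\cup T$ in place of $U$. Lemmas A.2 and A.3(a) give $\mathbb P(\mathcal E_2^c)\le Cn^{-2}$.

**Step 1: the likelihood ratio.** Given $\mathcal F_1$, the synthetic row has law $\hat p=t^{-1}\sum_{j\in U}\nu_{Q(a_j)}$. For the analysis, give the synthetic node an embedding drawn from the conditional law of $\phi$ given its row under $P(d\phi)p_\phi(a)$. This does not affect the output.

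Write $W_{ij}=W(\phi_i,\phi_j)$ and
$$\xi_{ij}=\frac{A_{ij}-W_{ij}}{\sqrt{W_{ij}(1-W_{ij})}},\qquad e_{ij}=\frac{\widehat W(a_i,a_j)-W_{ij}}{\sqrt{W_{ij}(1-W_{ij})}}.$$
Suppose the synthetic node is inserted at $i\in T$. Then the joint law of the embeddings and the output has density $L_iL_i'$ with respect to the genuine joint law, where
$$L_i=\frac{\hat p(a_i)}{p(a_i)},\qquad L_i'=\prod_{j\in(U\cup T)\setminus\{i\}}(1+e_{ij}\xi_{ij}).$$
The insertion position is uniform. Hence the required distance is at most
$$\mathbb E\Big(1-\frac1t\sum_{i\in T}L_iL_i'\Big)_+\le\mathbb P(\mathcal E_2^c)+\mathbb E\,1_{\mathcal E_1}\Big|\frac1t\sum_{i\in T}(L_i-1)\Big|+\mathbb E\,1_{\mathcal E_2}\Big|\frac1t\sum_{i\in T}L_i(L_i'-1)\Big|. \tag{5}$$

**Step 2: the effect of shuffling.** Given $\mathcal F_1$, the $L_i$ are independent, with mean one and second moment $\chi=\sum_a\hat p(a)^2/p(a)$. The second term in (5) is therefore at most $(\mathbb E[\chi1_{\mathcal E_1}]/t)^{1/2}$.

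On $\mathcal E_2$, Lemma A.4 gives $e_{ij}^2\le C\log n/n\le C/t$. Given $\mathcal F_2$, the $\xi_{ij}$ for distinct unordered pairs are independent, with mean zero and variance one. Distinct nodes $i,j\in T$ share just one such pair. Thus, conditionally on $\mathcal F_2$,
$$\mathbb EL_i'=1,\qquad \operatorname{Var}L_i'\le(1+C/t)^{2t}\le C,\qquad |\operatorname{Cov}(L_i',L_j')|=|e_{ij}e_{ji}|\le C/t.$$
The conditional second moment of $\sum_iL_i(L_i'-1)$ is then at most
$$C\sum_iL_i^2+\frac Ct\Big(\sum_iL_i\Big)^2\le C\sum_iL_i^2.$$
Since $\mathcal E_2\subset\mathcal E_1$, the last term in (5) is at most $C(\mathbb E[\chi1_{\mathcal E_1}]/t)^{1/2}$.

**Step 3: bounding $\chi$.** Condition on $\mathcal F_0$ and assume $\mathcal E_0$. Define
$$f(Q)=\int_{\{\phi:\,Q\text{ near }\phi\}}p_\phi(Q)\,P(d\phi),\qquad \hat f(Q)=\frac1t\,\#\{j\in U:Q(a_j)=Q,\ Q\text{ near }\phi_j\}.$$
Then $t\hat f(Q)$ is binomial with parameters $t$ and $f(Q)$.

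Suppose $f(Q)>0$. On $Q$, the function $p/f(Q)$ dominates a mixture of the laws $p_\phi(\cdot\mid Q)$, taken over embeddings $\phi$ that $Q$ is near. Convexity of $x\mapsto1/x$ and Lemma A.3(c) give
$$\sum_{a\in Q}\frac{\nu_Q(a)^2}{p(a)}\le\frac{C(\log n)^d}{f(Q)}.$$
On $\mathcal E_1$ we have $\hat p=\sum_Q\hat f(Q)\nu_Q$, and the summands have disjoint supports. Also $\mathbb E[\hat f(Q)^2\mid\mathcal F_0]\le f(Q)^2+f(Q)/t$. Using the cell count in Lemma A.3(a), we obtain
$$\mathbb E[\chi1_{\mathcal E_1}\mid\mathcal F_0]\le C(\log n)^d\sum_{Q:f(Q)>0}\Big(f(Q)+\frac1t\Big)\le C(\log n)^d\Big(1+\frac{N_P(\log n)^d}{t}\Big).$$
Since $t\asymp n/\log n$, the bound (5) is at most $C(\log n)^{d+1}\sqrt{n+N_P}/n$. ∎

### A.3 Proof of Theorem 3.3

**The family.** Let $\gamma=10^{-5}$, $p=\sigma(\rho)$ and $v=p(1-p)$. Let $u_i=x_i-\gamma$, where the $x_i$ are independent Bernoulli$(\gamma)$ labels. Consider the edge probabilities
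$$p+\sqrt{\lambda v}\,u_iu_j,\qquad 0\le\lambda\le\lambda_1:=\frac{10^{-3}}{\gamma^2n}.$$
They equal $p(1+O(D^{-1/2}))$. Let $\Lambda_{00},\Lambda_{01},\Lambda_{11}$ be their logits, indexed by the labels. These are all $\rho+o(1)$, and $\Lambda_{00},\Lambda_{11}\ge\Lambda_{01}$.

This is model (1) with $J=I$, in which labels 0 and 1 have the embeddings
$$z^{(0)}=0,\qquad \alpha^{(0)}=\frac{\Lambda_{00}-\rho}2,\qquad z^{(1)}=\sqrt{\Lambda_{00}+\Lambda_{11}-2\Lambda_{01}}\;e_1,\qquad \alpha^{(1)}=\Lambda_{01}-\rho-\alpha^{(0)}.$$
Assumption 2.1 holds with $\mu=1/\gamma$, and $\lambda=0$ gives $P_0$.

Write $\mathbb P_\lambda^m$ for the law on $m\le2n$ nodes, and set
$$L_m=\frac{d\mathbb P^m_\lambda}{d\mathbb P_0^m},\qquad K_m=\mathbb E_\lambda\log L_m,\qquad \mathrm{TV}_m=\mathrm{TV}(\mathbb P_\lambda^m,\mathbb P_0^m).$$
The ratio $L_m$ is the prior average over $u$ of
$$\ell_u=\prod_{i<j}\Big(1+\sqrt\lambda\,u_iu_j\frac{A_{ij}-p}{\sqrt v}\Big).$$

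**Step 1: concentration.** Let $A_{-i}$ be the graph with node $i$ deleted, and put $Y_i=\log L_m(A)-\log L_{m-1}(A_{-i})$. Then $e^{Y_i}$ is the conditional likelihood ratio of the edges at $i$ given $A_{-i}$. Hence $\mathbb E_\lambda e^{-Y_i}=1$. By convexity of the $\chi^2$ divergence, $\mathbb E_\lambda e^{Y_i}\le(1+\lambda)^m\le C$. Since $y^2\le e^y+e^{-y}$, we get $\mathbb E_\lambda Y_i^2\le C$.

Generate the edges from independent uniform variables. Group $x_i$ with the uniforms for the pairs $(i,j)$, $j<i$. The graph $A_{-i}$ does not depend on this group, so Efron–Stein gives $\operatorname{Var}_\lambda\log L_m\le Cn$.

Apply Chebyshev's inequality under $\mathbb P_\lambda^m$ and Markov's inequality under $\mathbb P^m_0$ to the test $\{\log L_m>K_m/2\}$. For $\lambda>0$ this gives
$$\mathrm{TV}_m\ge1-Cn/K_m^2-e^{-K_m/2}\ge1-C'n/K_m^2. \tag{6}$$

**Step 2: choosing $\lambda$.** Keeping only the true $u$ in the average defining $L_n$ gives $K_n\ge\mathbb E_\lambda\log\ell_u-nh_2(\gamma)$. Here $h_2$ is the binary entropy in nats, and $h_2(\gamma)<1.3\cdot10^{-4}$. A second-order expansion of the Bernoulli divergence gives
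$$\mathbb E_\lambda\log\ell_u=(1+o(1))\binom n2\frac\lambda2\,\gamma^2(1-\gamma)^2.$$
At $\lambda=\lambda_1$ this exceeds $2.4\cdot10^{-4}\,n$. Thus $K_n\ge cn$, and $\mathrm{TV}_n\to1$ by (6).

By continuity there is $\lambda\in(0,\lambda_1)$ with $\mathrm{TV}_n=1/5$. Fix it, and let $P_1$ be the corresponding embedding distribution. Then $\mathrm{TV}_m\ge1/5$ for all $m\ge n$.

For any two label vectors,
$$\mathbb E_0[\ell_u\ell_{u'}]=\prod_{i<j}(1+\lambda u_iu_i'u_ju_j')\le\exp\big(\lambda\langle u,u'\rangle^2/2\big). \tag{7}$$
We claim that $\lambda>10^{-3}/n$. Otherwise, for independent prior draws $u,u'$ of length $n$, Hoeffding's inequality gives $\mathbb P(\lambda\langle u,u'\rangle^2/2\ge y)\le2e^{-1000y}$. Then $\mathbb E_0L_n^2\le1.01$ and $\mathrm{TV}_n\le0.05$, a contradiction.

**Step 3: detectability forces posterior overlap.** We truncate the second moment by overlap, a standard device for planted models. Fix $n\le m\le2n$ and let $\mathcal O=\{|\langle u,u'\rangle|\le\gamma^2m\}$.

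Under the product prior, the terms $u_iu_i'$ are independent and centered. They are bounded by one and have variance at most $\gamma^2$. Bernstein's inequality gives
$$\mathbb P(|\langle u,u'\rangle|\ge x)\le2e^{-x^2/(3m\gamma^2)}\qquad(0\le x\le\gamma^2m).$$
Since $m\gamma^2\lambda\le2\cdot10^{-3}$, it follows that
$$\mathbb E\big[1_{\mathcal O}\,e^{\lambda\langle u,u'\rangle^2/2}\big]\le1+\int_0^\infty2e^{y-333y}\,dy\le1.01.$$

Let $g(A)$ be the probability of $\mathcal O$ for two independent posterior draws given $A$. Put $\vartheta=1-\mathbb E_\lambda g$. Bayes' rule and (7) show that $\mathbb E_0[L_m^2g]\le1.01$. Also $\mathbb E_0[L_mg]=1-\vartheta$. Since $0\le g\le1$,
$$\frac15\le\mathbb E_0(1-L_m)_+\le\mathbb E_0|1-L_mg|\le\sqrt{0.01+2\vartheta}.$$
Hence $\vartheta\ge0.015$. The true vector $u$ and one posterior draw $u'$ have the same joint law as two posterior draws. Therefore
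$$\mathbb E_\lambda\langle u,u'\rangle^2\ge cm^2. \tag{8}$$

**Step 4: overlap makes each further node informative.** Let $n\le m<2n$. By the chain rule,
$$K_{m+1}-K_m=\mathrm{KL}\big(\mathbb P_\lambda^{m+1}\,\big\|\,\mathbb P_\lambda^m\otimes\mathrm{Bernoulli}(p)^{\otimes m}\big).$$
Under both laws, append a posterior draw $u'$ based on the graph on the first $m$ nodes. This leaves the divergence unchanged. Call the resulting laws $\mathbb M_1$ and $\mathbb M_0$, respectively, and define
$$Z=\frac1{\sqrt{mv}}\sum_{j\le m}u_j'(A_{m+1,j}-p).$$

Under $\mathbb M_0$, we have $\mathbb EZ^2=\mathbb E\|u'\|^2/m$. Under $\mathbb M_1$, condition on $u'$ and all true labels. Then $Z$ has mean $\sqrt{\lambda/m}\,u_{m+1}\langle u,u'\rangle$ and variance $(1+o(1))\|u'\|^2/m$. The variable $u_{m+1}$ is independent of $(u,u')$. By (8) and $\lambda>10^{-3}/n$,
$$\mathbb E_{\mathbb M_1}Z^2-\mathbb E_{\mathbb M_0}Z^2=\frac{\lambda\gamma(1-\gamma)}m\,\mathbb E_\lambda\langle u,u'\rangle^2+o(1)\ge c.$$

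Under either law, $Z$ is conditionally a sum of independent terms with bounded total mean and variance. The centered terms are $O(D^{-1/2})$. Thus $\mathbb EZ^4\le C$ under both laws.

Write $\mathsf H^2=\int(\sqrt{d\mathbb M_1}-\sqrt{d\mathbb M_0})^2$. Cauchy–Schwarz gives
$$c\le\mathsf H\,\big(2\mathbb E_{\mathbb M_1}Z^4+2\mathbb E_{\mathbb M_0}Z^4\big)^{1/2}\le C\,\mathsf H.$$
Therefore $K_{m+1}-K_m\ge\mathsf H^2\ge c'$.

**Conclusion.** Summing gives $K_{n+k}\ge c'k$. By (6), $\mathrm{TV}_{n+k}\ge1-Cn/k^2$. If a generator has error at most $\epsilon$ under both models, then $\mathrm{TV}_{n+k}\le2\epsilon+\mathrm{TV}_n$. Hence $\epsilon\ge2/5-Cn/k^2$. ∎

### A.4 Proof of Theorem 3.4

**The prior.** Take $J=I$, and fix a small constant $\varepsilon=\varepsilon(r,R)$. Let $e_1,\dots,e_r$ be the standard basis of $\mathbb R^r$, and put $e_0=0$. For $0\le j\le r$, let $\mathcal C_j$ be the cube of side $\varepsilon^2$ centered at $(\varepsilon e_j,j\varepsilon)$.

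Let $\ell=\lceil\log n\rceil$, and let $C_4$ be a large constant. Choose a multiple $M$ of $d$, and place $M\ell/d$ grid points in each cube, at mutual distance at least $C_4\sqrt{\log n/D}$. We can do this with
$$M\asymp D^{d/2}/(\log n)^{(d+2)/2}.$$
The hypothesis of the theorem ensures $M\ge4n$.

Divide the grid into $M$ groups of $\ell$ points, each group lying in one cube. Independently select one uniform point from each group, and let $P$ be uniform on the selected points.

Each cube has mass $1/d$. Thus $z$ is within $O(\varepsilon^2)$ of a uniformly chosen vertex of the simplex $\{\varepsilon e_j\}$. It follows that $\operatorname{Cov}_P(z)\succeq c_r\varepsilon^2I$ and $\|z-\mathbb E_Pz\|\le3\varepsilon$, where $c_r>0$ depends only on $r$. Assumption 2.1 therefore holds with a constant $\mu$ depending only on $r$.

**Step 1: decoding.** Put $m=n+k$. We construct a decoder, not depending on the realization of $P$, that recovers all embeddings of a genuine $m$-node network with probability $1-o(1)$.

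For $\phi\in\mathcal C_j$ and $\phi'\in\mathcal C_{j'}$, we have $\pi(\phi,\phi')=(j+j')\varepsilon+O(\varepsilon^2)$. Given its embedding, a node in $\mathcal C_j$ therefore has a binomial degree with mean $(m-1)g_j(1+O(\varepsilon^2))$, where
$$g_j=\frac1d\sum_{j'=0}^r\sigma\big(\rho+(j+j')\varepsilon\big)\asymp w,\qquad \frac{g_{j+1}}{g_j}\ge1+c\varepsilon.$$
These implied constants do not depend on $\varepsilon$. For small $\varepsilon$, thresholding the degrees at $(m-1)\sqrt{g_jg_{j+1}}$ identifies every node's cube with probability $1-o(1)$, because $D\gg\log n$.

Next define
$$F_j^P(\phi)=\frac1w\int_{\mathcal C_j}W(\phi,\phi')\,P(d\phi'),$$
and let $F=(F_0,\dots,F_r)$ be the prior mean of $F^P$. The gradient of $W(\phi,\phi')$ in $\phi$ is $\sigma'(\rho+\pi(\phi,\phi'))\,(z',1)$. Integrating along a segment gives
$$F_j(\phi)-F_j(\tilde\phi)=\zeta_j\big\langle(\varepsilon e_j,1)+O(\varepsilon^2),\ \phi-\tilde\phi\big\rangle,\qquad c\le\zeta_j\le C.$$
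The matrix with rows $(\varepsilon e_j,1)$ has least singular value at least $c\varepsilon$. For small fixed $\varepsilon$, we conclude that
$$\|F(\phi)-F(\tilde\phi)\|\ge c\|\phi-\tilde\phi\|. \tag{9}$$

Each $F_j^P(\phi)$ is a sum of $M/d$ independent terms in $[0,C/M]$. We have $M\ge D$, and there are at most $n^{d/2}$ grid points. By Hoeffding's inequality, with probability $1-o(1)$, all grid points satisfy $\|F^P(\phi)-F(\phi)\|\le C\sqrt{\log n/D}$.

Let $Y_{ij}$ count the neighbors of $i$ in $\mathcal C_j$. Given $P$ and $\phi_i$, it is binomial with parameters $m-1$ and $wF_j^P(\phi_i)$. Bernstein's inequality now gives, with probability $1-o(1)$,
$$\max_i\Big\|\frac{Y_i}{(m-1)w}-F(\phi_i)\Big\|\le C\sqrt{\frac{\log n}D},$$
where $C$ does not depend on $C_4$. The decoder computes these counts using the estimated cubes, and returns the grid point whose image under $F$ is closest. By (9), it succeeds if $C_4$ is large enough. This rule is defined on every graph with $m$ nodes.

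**Step 2: counting types.** Let $V_j$ be the number of groups visited by $j$ independent nodes. Deleting one node lowers $V_j$ by exactly one, unless that node shares its group with another. The latter event has probability at most $j/M$, so Efron–Stein gives $\operatorname{Var}V_j\le j^2/M$. Moreover,
$$\mathbb EV_{n+k}-\mathbb EV_n\ge k(1-2n/M)\ge k/2.$$
Let $v_0$ be the midpoint of these two means. Chebyshev's inequality gives
$$\mathbb P(V_n\ge v_0)+\mathbb P(V_{n+k}<v_0)\le\frac{80n^2}{Mk^2}.$$

The examiner accepts a graph if all decoded points belong to $\operatorname{supp}P$ and at least $v_0$ of them are distinct. Averaged over the prior, a genuine graph is accepted with probability at least $1-\mathbb P(V_{n+k}<v_0)-o(1)$.

Now consider any generator. Condition on the $n$ training embeddings, the training graph, and the output. The selected points in the unvisited groups are still independent and uniform.

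If $V_n<v_0$, acceptance requires a decoded point in an unvisited group. The first such point belongs to $\operatorname{supp}P$ with probability $1/\ell$. The output is therefore accepted with probability at most $\mathbb P(V_n\ge v_0)+1/\ell$. Subtracting the two acceptance probabilities gives
$$\mathcal R(n,k)\ge1-\frac{80n^2}{Mk^2}-\frac1\ell-o(1).\qquad∎$$

### A.5 Supporting Lemmas and Proofs

We use the notation of Appendix A.2 and two published results.

**Lemma A.1.**

*(a) (Lei and Rinaldo, 2015, Theorem 5.2.) Suppose that a graph on $s$ nodes has independent edges, each of probability at most $D_0/s$, where $D_0\ge\log s$. Then $\|A-\mathbb EA\|\le C\sqrt{D_0}$ with probability at least $1-s^{-2}$.*

*(b) (Bentkus, 2005.) Let $Y_l$ be independent centered vectors in $\mathbb R^{d'}$ whose sum has identity covariance, and let $Z$ be standard Gaussian. For every convex Borel set $E$,*
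$$\Big|\mathbb P\Big(\sum_lY_l\in E\Big)-\mathbb P(Z\in E)\Big|\le Cd'^{1/4}\sum_l\mathbb E\|Y_l\|^3.$$

**Lemma A.2.** *There is an event $\mathcal E_0\in\mathcal F_0$, of probability $1-O(n^{-2})$, on which the following hold for all $\phi=(z,\alpha)\in\operatorname{supp}P$.*

*(a) Some $\omega\in\Omega$ satisfies $\sum_l\omega_lz_l=z$. Consequently, $\pi_\phi=\Pi\omega+y\mathbf1$ for a scalar $y$, and every affine function $g$ on $\mathbb R^r$ satisfies*
$$|g(z)|\le\frac\kappa{\sqrt s}\Big(\sum_{l\in S}g(z_l)^2\Big)^{1/2}. \tag{10}$$

*(b) $\|\widehat\Pi-\Pi\|_F\le\eta$.*

*(c) $X$ has at most $d$ columns, its rows have norm at most $C/\sqrt D$, and $\frac14I\preceq wX^\top X\preceq\frac94I$.*

*(d) $\pi_\phi=b+X\theta_\phi+\delta_\phi$, where $\|\theta_\phi\|\le C\sqrt D$, $\|\delta_\phi\|\le C/\sqrt w$ and $\|\delta_\phi\|_\infty\le C$.*

*Proof.* (a) Center $z$ and whiten it on the range of its covariance. Prepend a coordinate equal to one, and call the resulting vector $x(z)$. Then $\mathbb Exx^\top=I$, and Assumption 2.1 gives $\|x\|^2\le1+\mu$ on the support.

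By Hoeffding's inequality, $\Sigma:=\sum_lx(z_l)x(z_l)^\top\succeq sI/2$ with probability $1-Ce^{-cn}$. Take $\omega_l=x(z_l)^\top\Sigma^{-1}x(z)$. Then $\sum_l\omega_lx(z_l)=x(z)$ and
$$\|\omega\|^2=x(z)^\top\Sigma^{-1}x(z)\le\kappa^2/s.$$
Thus $\omega\in\Omega$ and $\sum_l\omega_lz_l=z$. The two consequences follow with $y=\alpha-\sum_l\omega_l\alpha_l$ and by Cauchy–Schwarz.

(b) This is the standard nuclear norm argument, as in Ma et al. (2020). Let $E$ be the adjacency matrix on $S$ minus its conditional mean given the embeddings. Lemma A.1(a) gives $\|E\|\le C_1\sqrt D$ with probability $1-O(n^{-2})$.

Write $\Delta=\widehat\Pi-\Pi=\Delta'+\Delta''$, where $\Delta''$ is obtained by projecting $\Delta$ on both sides onto the orthogonal complement of the range of $\Pi$. Since $\operatorname{rank}\Pi\le r+2$, we have $\operatorname{rank}\Delta'\le2(r+2)$. Also $\|\Pi+\Delta\|_*\ge\|\Pi\|_*+\|\Delta''\|_*-\|\Delta'\|_*$. Optimality in (2) and $\sigma'\asymp w$ give
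$$cw\big(\|\Delta\|_F^2-4B^2s\big)\le\langle E,\Delta\rangle+C_1\sqrt D\big(\|\Delta'\|_*-\|\Delta''\|_*\big)\le2C_1\sqrt D\,\|\Delta'\|_*\le C\sqrt D\,\|\Delta\|_F.$$
Hence $\|\Delta\|_F\le C_2\sqrt{n/w}$ for a suitable $C_2$.

(c) Let $G=H\Pi H$. Then $G=HZJZ^\top H$, where $Z$ has rows $z_l^\top$. So $\operatorname{rank}G\le r$ and $\|H\widehat\Pi H-G\|\le\eta$. Weyl's inequality gives $r'\le r$.

Put $g_j=Gv_j/\hat\lambda_j$. Then
$$\|g_j-v_j\|\le\eta/|\hat\lambda_j|\le1/(2\sqrt r).$$
The entries of $g_j$ are an affine function of $z_l$, and $\|g_j\|\le2$. By (10), $g_j$ lies in the cube used for clipping. Clipping is Euclidean projection onto that cube, so
$$\|v_j'-v_j\|\le\eta/|\hat\lambda_j|,\qquad \|v_j'-g_j\|\le\eta/|\hat\lambda_j|. \tag{11}$$
The vectors $\mathbf1/\sqrt s,v_1,\dots,v_{r'}$ are orthonormal. By (11), clipping changes the matrix they form by at most $1/2$ in operator norm. This proves the bounds on $X^\top X$. The row bound follows from the clipping level.

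(d) Take $\omega$ from (a). Since $\omega=\mathbf1/s+H\omega$, we have
$$\pi_\phi=\Pi\mathbf1/s+G\omega+y'\mathbf1$$
for a scalar $y'$. The first term is within $\eta/\sqrt s$ of $b$.

Write $\omega=\sum_j(v_j^\top\omega)v_j+\omega_\perp$. By (11), each $Gv_j$ is within $\eta$ of the range of $X$. By the choice of the $v_j$, we have $\|G\omega_\perp\|\le(2\sqrt r+1)\eta\|\omega\|$. Therefore $\pi_\phi-b$ is within $C\eta/\sqrt s\le C/\sqrt w$ of the range of $X$.

Let $X\theta_\phi$ be its orthogonal projection onto that range. The entries of $\pi_\phi-b$ are bounded by $2B$, so $\|X\theta_\phi\|\le2B\sqrt s$. Part (c) gives $\|\theta_\phi\|\le C\sqrt D$ and then $\|X\theta_\phi\|_\infty\le C$. Hence $\|\delta_\phi\|_\infty\le C$. ∎

**Lemma A.3.** *On $\mathcal E_0$, the following hold for all $\phi\in\operatorname{supp}P$.*

*(a) Under $p_\phi$, the cell $Q(a)$ is near $\phi$ with probability at least $1-n^{-3}$. At most $CN_P(\log n)^d$ cells are near some point of $\operatorname{supp}P$.*

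*(b) If $Q$ is near $\phi$, the equation defining $\theta_Q$ has a unique solution, and*
$$\|b+X\theta_Q-\pi_\phi\|\le C\sqrt{\log n/w},\qquad q_{\theta_Q}(Q)\ge ch^d.$$

*(c) If $Q$ is near $\phi$, then $\sum_{a\in Q}\nu_Q(a)^2/p_\phi(a\mid Q)\le C(\log n)^d$.*

*Proof.* (a) Each coordinate of $\tau$ is a sum of independent terms bounded by $C/\sqrt D$, with total variance at most $C$. Bernstein's inequality gives the first assertion for large $C_3$.

Next,
$$\|\bar\tau_\phi-\bar\tau_{\phi'}\|\le Cw\|X\|\,\|\pi_\phi-\pi_{\phi'}\|\le C\sqrt D\,\|\phi-\phi'\|.$$
Each covering ball therefore contributes at most $C(\sqrt{\log n}/h)^d=C(\log n)^d$ cells.

(b) Let $\psi$ be the log-partition function of $q_\theta$, so that $\nabla\psi(\theta)=\mathbb E_{q_\theta}\tau$. It is strictly convex. On the ball $\|\theta-\theta_\phi\|\le\sqrt D$, all logits are $\rho+O(1)$. Hence $cI\preceq\nabla^2\psi=\operatorname{Cov}_{q_\theta}\tau\preceq CI$ on this ball. Moreover,
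$$\|\nabla\psi(\theta_\phi)-\bar\tau_\phi\|\le Cw\|X\|\,\|\delta_\phi\|\le C.$$
Let $x_Q$ be the center of $Q$. The function $\psi(\theta)-x_Q^\top\theta$ has gradient $O(\sqrt{\log n})=o(\sqrt D)$ at $\theta_\phi$. By strong convexity it has a unique minimizer, which is $\theta_Q$, and
$$\|\theta_Q-\theta_\phi\|\le C\sqrt{\log n}. \tag{12}$$
Lemma A.2(c,d) now gives the first inequality.

Under $q_{\theta_Q}$, the statistic $\tau$ has mean $x_Q$ and covariance comparable to $I$. Its centered summands are bounded by $C/\sqrt D$. Lemma A.1(b) yields $q_{\theta_Q}(Q)\ge ch^d-C/\sqrt D$. By Assumption 2.2, the second term is $o(h^d)$.

(c) Write $q=q_{\theta_Q}$ and $Y=\delta_\phi^\top(a-\mathbb E_qa)$. The ratio $p_\phi/q$ is proportional to $e^g$, where
$$g=Y+(\theta_\phi-\theta_Q)^\top\tau(a).$$
By (12), the second term varies by at most $Ch\sqrt{\log n}=C$ on $Q$. Therefore
$$\sum_{a\in Q}\frac{\nu_Q(a)^2}{p_\phi(a\mid Q)}=\mathbb E_{\nu_Q}e^g\;\mathbb E_{\nu_Q}e^{-g}\le\frac{C\,\mathbb E_qe^Y\,\mathbb E_qe^{-Y}}{q(Q)^2}.$$
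The coordinates under $q$ are independent with means $O(w)$, and $\|\delta_\phi\|_\infty\le C$. Hence $\mathbb E_qe^{\pm Y}\le\exp(Cw\|\delta_\phi\|^2)\le C$. Part (b) completes the proof, since $h^{-2d}=(\log n)^d$. ∎

**Lemma A.4.** *On $\mathcal E_2$, all distinct $i,j\in U\cup T$ satisfy*
$$|\widehat W(a_i,a_j)-W_{ij}|\le Cw\sqrt{\log n/D}.$$
*In particular, $e_{ij}^2\le C\log n/n$.*

*Proof.* Put $\zeta=\sqrt{\log n/w}$. By Lemma A.3(b), $\|\hat\pi(a_i)-\pi_{\phi_i}\|\le C\zeta$, and the same holds for $j$.

Let $(\hat\omega,\hat y)$ be the least squares solution in (4) for the row $a_j$. For every $\omega\in\Omega$, we have $\|(\widehat\Pi-\Pi)\omega\|\le\eta\kappa/\sqrt s\le C\zeta$. Comparing with the weights for $\phi_j$ in Lemma A.2(a) gives
$$\|\pi_{\phi_j}-\Pi\hat\omega-\hat y\mathbf1\|\le C\zeta. \tag{13}$$

Consider the function
$$g(\phi)=\pi(\phi,\phi_j)-\sum_{l\in S}\hat\omega_l\,\pi(\phi,\phi_l)-\hat y.$$
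Since $\mathbf1^\top\hat\omega=1$, the degree coordinate of $\phi$ cancels, so $g$ is an affine function of $z$ alone. Its values on $S$ form the vector in (13). By (10), $|g(\phi_i)|\le C\zeta/\sqrt s$. Also
$$\big|\hat\omega^\top(\hat\pi(a_i)-\pi_{\phi_i})\big|\le C\zeta/\sqrt s.$$
The logit in (4) thus differs from the true logit by at most $C\zeta/\sqrt s\le C\sqrt{\log n/D}$. Both claims follow from $\sigma'\asymp w$ and $W_{ij}(1-W_{ij})\asymp w$. ∎
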